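# A Short Proof of the Spectral Learning Guarantee for Latent-Variable PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the correctness and sample complexity of the spectral algorithm of Cohen et al. (2012) for latent-variable PCFGs. We assume their singular value condition, bounded features, i.i.d. examples with conditionally independent inside and outside trees, and enough examples of each non-terminal and of the root. Their printed theorem is false without such provisos, as we show. With them we recover its bound, constants included, from a relative-error bound for any number of hidden states and positive rule probabilities. An $\ell_1$ bound over trees of bounded size holds without positivity.

## 1 Introduction

A latent-variable PCFG (L-PCFG) attaches a hidden state to each node of a parse tree. Such grammars are usually trained by EM, which can stall at a local optimum. Cohen, Stratos, Collins, Foster and Ungar (2012), henceforth CSCFU, proposed an estimator built from an SVD and a few empirical averages. Their main result, a bound on the relative error of estimated tree probabilities, rests on two exact identities and is given with a proof sketch.

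This paper proves all three results from one observation: *after a change of basis, the estimate is the true grammar with slightly perturbed rule probabilities*. In that basis a tree's probability is a sum of non-negative products, so no error has to be tracked through the tensor recursions.

The results are as follows:

- *Tensor form.* Section 5 shows that inside-outside calculations are invariant under changes of basis, for arbitrary real rule weights (theorem 1).
- *Observable representations.* Section 6 shows that, under conditional independence and a rank condition, the observable tensors are the true parameters in another basis (theorem 2).
- *Sample complexity.* Section 7 bounds the relative error for bounded features and positive rule probabilities (theorem 3). The bound of CSCFU is a corollary. Theorem 4 covers estimated projections and $\ell_1$ error.

The printed theorem cannot be proved word for word. It needs three repairs, and section 9.5 shows that none can be dropped:

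1. The examples must have the conditional independence used in CSCFU's proofs. Their recipe of one uniform node per tree does not provide it.
2. The quantities being averaged must be bounded, and not just their expectations.
3. The lower bound on the number of examples must also apply to root examples.

In addition, their hypothesis $\Lambda>0$ can hold only when there is one hidden state. We therefore prove a stronger statement, with a coefficient $\Lambda_*\ge\Lambda$ that is meaningful for any number of states.

## 2 Related Work

L-PCFGs are due to Matsuzaki et al. (2005) and Petrov et al. (2006). Spectral estimation goes back to Hsu et al. (2009) for HMMs and Bailly et al. (2010) for tree automata. From Hsu et al. we take the idea of measuring error in the hidden basis, and the use of McDiarmid's inequality. The invariance in theorem 1 is standard for weighted tree automata; see Rabusseau et al. (2016).

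The sketch in CSCFU follows Foster et al. (2012), from whom we take the idea of multiplying the relative errors of individual factors. They apply it in the observable basis. There the products have mixed signs, so relative accuracy of each product does not give relative accuracy of the sum. Working in the hidden basis removes this gap.

The closest full treatment is the journal version of CSCFU (Cohen et al., 2014). As we recall it, that paper replaces the relative bound by an $\ell_1$ bound for norm-bounded features, allows estimated projections, and counts root examples separately. It uses a long error induction over trees in the hidden basis, and its bound involves the smallest binary-rule probability. Theorem 4 is a result of the same kind without that quantity. We claim no term-by-term comparison with their bound.

## 3 Notation

We write $[n]=\{1,\dots,n\}$, $[[\Gamma]]$ for the indicator of $\Gamma$, and $e_h$ for a standard basis vector. The Kronecker product is $\otimes$, and an empty product equals $1$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_m(\cdot)$ is the $m$th largest singular value.

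## 4 L-PCFGs: Definitions

There are $m$ hidden states, $n$ words, and $k$ non-terminals $\mathcal N=\mathcal I\cup\mathcal P$, where $\mathcal I$ and $\mathcal P$ are disjoint and non-empty. The rules are $a\to b\,c$ for $a\in\mathcal I$, $b,c\in\mathcal N$, and $a\to x$ for $a\in\mathcal P$, $x\in[n]$. Their number is $R=|\mathcal I|k^2+|\mathcal P|n\ge k+1$.

We add a start symbol $0$, with a single hidden state and rules $0\to a$ for $a\in\mathcal I$, and put $\mathcal N_0=\mathcal N\cup\{0\}$. For the start symbol, the dimension $m$ is read as $1$. Every rule is then written $r=a\to b_1\dots b_j$, listing its $j\in\{0,1,2\}$ non-terminal children. This lets one calculation serve for lexical, root and binary parameters.

Each rule has a matrix $\Theta^r$. Its entry in row $(h_1,\dots,h_j)$ and column $h$ is the probability that $a$, in state $h$, is rewritten by $r$ with child states $h_1,\dots,h_j$. Stacking the matrices for the rules of $a$ gives $\Theta^a$, whose columns are probability vectors. We stack other families of matrices in the same way. Derivations are assumed to terminate with probability one.

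An *s-tree* is a parse tree without its hidden states. Its size $|t|$ is its number of rules, not counting the start rule. For any family $\Xi=(\Xi^r)$ of real matrices with the same shapes as $\Theta$, define

$$p_\Xi(t)=\sum_{\text{hidden states}}\ \prod_{\text{rule occurrences } r}(\text{the entry of }\Xi^r\text{ selected by the states}).\tag{1}$$

Each product has $|t|+1$ factors. For a sentence $x_1\dots x_\ell$, the marginal $\mu_\Xi(a,i,i')$ is the sum of $p_\Xi(t)$ over its s-trees in which $a$ spans $x_i\dots x_{i'}$. The true values are $p=p_\Theta$ and $\mu=\mu_\Theta$.

## 5 Inside-Outside Calculations in Tensor Form

The algorithms of CSCFU take a family $C=(C^r)$ as input. We flatten their tensors, writing $(y\otimes z)C^{a\to bc}$ for their $z\,C^{a\to bc}(y)$.

The first algorithm assigns to a tree with top rule $r$ and subtrees $t_1,\dots,t_j$ the row vector

$$f_C(t)=\big(f_C(t_1)\otimes\dots\otimes f_C(t_j)\big)\,C^r,\tag{2}$$

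and returns the scalar obtained at the start symbol.

The second algorithm sets $\alpha^{a,i,i}=C^{a\to x_i}$ and $\beta^{a,1,\ell}=C^{0\to a}$, with non-existent rules contributing zero. On the remaining spans it computes

$$\alpha^{a,i,i'}=\sum_{a\to bc}\ \sum_{i\le v<i'}(\alpha^{b,i,v}\otimes\alpha^{c,v+1,i'})\,C^{a\to bc},$$

$$\beta^{a,i,i'}=\sum_{b\to ca}\sum_{v<i}(\alpha^{c,v,i-1}\otimes \mathrm{Id})\,C^{b\to ca}\beta^{b,v,i'}+\sum_{b\to ac}\sum_{v>i'}(\mathrm{Id}\otimes\alpha^{c,i'+1,v})\,C^{b\to ac}\beta^{b,i,v}.$$

It returns the products $\alpha^{a,i,i'}\beta^{a,i,i'}$.

Given $m\times m$ matrices $G^a$, with $G^0=1$, put $F^r=G^{b_1}\otimes\dots\otimes G^{b_j}$. Let $F^a$ be block diagonal, with the block $F^r$ for each rule $r$ of $a$. When all $G^a$ are invertible, define the *change of basis*

$$(G\cdot\Xi)^a=F^a\,\Xi^a\,(G^a)^{-1}.$$

This is a group action, by the mixed-product rule for $\otimes$.

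**Theorem 1.** *For any real family $\Xi$ and invertible matrices $G^a$, the two algorithms on input $C=G\cdot\Xi$ return $p_\Xi$ and $\mu_\Xi$. In particular, $p_{G\cdot\Xi}=p_\Xi$.*

*Proof:* See section 9.1.

The three hypotheses of CSCFU's theorem 1 are the binary, lexical and start cases of the equation $C=G\cdot\Theta$.

## 6 The Tensor Model from Observable Moments

### 6.1 Random Variables

An example is a node of a random tree. It has a label $A$, a hidden state $H$, an inside s-tree $T$, an outside s-tree $O$, and a bit $B$ that equals $1$ at the root. Only $H$ is unobserved.

**Assumption 1.** *Examples are i.i.d. Given $(A,H,O)$, the tree $T$ is distributed as an s-tree generated from $A$ in state $H$. Given $B=1$, it has law $p$. Each label, and the event $B=1$, has positive probability.*

This is the independence used in section 9.2 of CSCFU. Suppose that the expected tree size is finite, and that a pair (tree with states, node) is drawn with probability proportional to that of the tree. This probability is an outside factor times an inside factor, so the required conditional laws hold. It is the distribution approximated by pooling all nodes of a treebank.

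We are given feature maps $\phi(T)\in\mathbb R^d$ and $\psi(O)\in\mathbb R^{d'}$ with finite means, and projection matrices $U^a\in\mathbb R^{d\times m}$ and $V^a\in\mathbb R^{d'\times m}$. Put

$$Y=(U^A)^\top\phi(T),\qquad Z=(V^A)^\top\psi(O).$$

Let $Y_1,\dots,Y_j$ be the projected inside features of the children of the node. The vector $X$ has one block for each rule of $A$. The block of the top rule of $T$ is $Y_1\otimes\dots\otimes Y_j$, and the other blocks are zero.

An example with $B=1$ also serves as an example of the symbol $0$. For this use we place the start rule above $T$, and set $\phi=\psi=U^0=V^0=1$ at the new top node. We write $\mathbf E_a$ for expectation over examples of $a\in\mathcal N_0$.

### 6.2 Observable Representations

Define

$$\Omega^a=\mathbf E_a[\phi\,\psi^\top],\qquad \Sigma^a=\mathbf E_a[YZ^\top],\qquad D^a=\mathbf E_a[XZ^\top],\qquad C^a=D^a(\Sigma^a)^{-1}.$$

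The blocks of the matrices $D^a$ are the quantities $D^{a\to bc}$, $d^\infty_{a\to x}$ and $c^1_a$ of CSCFU, and $C$ is their observable representation.

Let column $h$ of $I^a$ be the mean of $\phi$ over trees generated from $a$ in state $h$. Put $G^a=(U^a)^\top I^a$ and $W^a=\mathbf E_a[e_H\psi^\top]$.

**Theorem 2.** *Under assumption 1,*

$$\Omega^a=I^aW^a,\qquad \Sigma^a=G^aW^aV^a,\qquad D^a=F^a\Theta^aW^aV^a.$$

*Hence, if every $\Sigma^a$ is invertible, then every $G^a$ is invertible and $C=G\cdot\Theta$.*

*Proof:* See section 9.2.

Condition 1 of CSCFU says that $I^a$ and $W^a$ have rank $m$. Their condition 2 then makes $G^a$ and $W^aV^a$ invertible, so their theorem 2 follows. Their lemma 1 follows too: $\Omega^a$ has rank $m$, so taking $U^a,V^a$ from its SVD makes $\Sigma^a=(U^a)^\top\Omega^aV^a$ an invertible diagonal matrix.

## 7 Empirical Estimates

Let $M_a$ be the number of examples of $a\in\mathcal N_0$. The algorithm averages over them to obtain $\hat D^a$ and $\hat\Sigma^a$, and sets $\hat C^a=\hat D^a(\hat\Sigma^a)^{-1}$. By theorem 1, its outputs are $\hat p=p_{\hat C}$ and $\hat\mu=\mu_{\hat C}$.

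As in CSCFU's theorem, $U^a$ and $V^a$ consist of the top $m$ pairs of singular vectors of $\Omega^a$. Throughout, we assume their singular value condition

$$\sigma=\min_{a\in\mathcal N}\sigma_m(\Omega^a)>0 .$$

**Assumption 2.** *Every example of every $a\in\mathcal N_0$ satisfies $\|XZ^\top\|_F\le1$ and $\|YZ^\top\|_F\le1$.*

This holds if $\|\phi\|,\|\psi\|\le1$. For $m=1$, it says exactly that the numbers being averaged lie in $[-1,1]$.

Our coefficient is the smallest rule probability, rescaled by the change of basis:

$$\Lambda_*=\min_{a\in\mathcal N_0,\;i,\;h}\ \frac{\Theta^a_{ih}}{\|e_i^\top(F^a)^{-1}\|\,\|G^ae_h\|}.$$

It is positive exactly when all entries of $\Theta$ are positive.

Fix $\delta\in(0,1)$ and put $L=\log\frac{2k+1}{\delta}$. Since the counts $M_a$ are random, "with confidence $1-\delta$" will mean that the probability that the counts meet the stated bounds while the conclusion fails is at most $\delta$.

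**Theorem 3.** *Suppose that assumptions 1 and 2 hold, $\sigma,\Lambda_*>0$, and $0<\eta\le1$. If*

$$M_a\ge\frac{128\,L}{\eta^2\Lambda_*^2\sigma^4}\qquad\text{for all }a\in\mathcal N_0,$$

*then with confidence $1-\delta$, for every $N$ and every s-tree $t$ of size $N$,*

$$(1-\eta)^{N+1}\le\frac{\hat p(t)}{p(t)}\le(1+\eta)^{N+1}.$$

*The same bounds hold for $\hat\mu/\mu$ on sentences of length $\ell$, with $N=2\ell-1$, wherever $\mu\neq0$.*

*Proof:* See section 9.3.

CSCFU use instead the coefficient $\Lambda$, the least absolute value of an entry of any $D^a$ or $(\Sigma^a)^{-1}$.

**Corollary 1** (CSCFU's theorem 3, with the three repairs). *Suppose that assumptions 1 and 2 hold, $\sigma,\Lambda>0$, and $0<\epsilon<1$. If*

$$M_a\ge\frac{128\,m^2}{\big(\sqrt[2N+1]{1+\epsilon}-1\big)^2\Lambda^2\sigma^4}\,\log\frac{2mR}{\delta}\qquad\text{for all }a\in\mathcal N_0,$$

*then with confidence $1-\delta$, every s-tree of size $N$ has $1-\epsilon\le\hat p(t)/p(t)\le1+\epsilon$. The same holds for the non-zero marginals of sentences with $2\ell-1=N$.*

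*Proof:* We claim that $\Lambda\le\Lambda_*$. If $m\ge2$, the diagonal matrix $(\Sigma^a)^{-1}$ has a zero entry, so $\Lambda=0$. If $m=1$, then $F^a$ is diagonal, and by theorem 2 the ratio defining $\Lambda_*$ is $|C^a_i|=|D^a_i|/|\Sigma^a|\ge\Lambda$.

Also $L\le\log(2mR/\delta)$, so theorem 3 applies with $\eta=\sqrt[2N+1]{1+\epsilon}-1$. Finally, $(1+\eta)^{N+1}\le1+\epsilon$, and hence $(1-\eta)^{N+1}\ge1-(N+1)\eta\ge1-\epsilon$. ∎

The same method handles estimated projections and zero rule probabilities. Let $\xi=\min_{a\in\mathcal N}\sigma_m(I^a)$, which is positive because $\sigma>0$. Put $\kappa_a=\sqrt n$ for $a\in\mathcal P$, and $\kappa_a=km/\xi^2$ otherwise.

**Theorem 4.** *Suppose that assumption 1 holds, $\sigma>0$, and $\|\phi\|,\|\psi\|\le1$.*

1. *Theorem 3 remains true if the algorithm uses the top $m$ singular vectors $\hat U^a,\hat V^a$ of the average $\hat\Omega^a$ over the same sample. Here $\sigma$ and $\Lambda_*$ keep their population values.*
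2. *Let $0<\eta\le1$, and suppose that $M_a\ge128\kappa_a^2L/(\eta^2\sigma^4)$ for all $a\in\mathcal N_0$. Then for either choice of projections, with confidence $1-\delta$,*

$$\sum_{|t|\le N}|\hat p(t)-p(t)|\le(1+\eta)^{N+1}-1\qquad\text{for every }N.$$

*Proof:* See section 9.4.

Every $M_a$ grows without bound with the sample size. Part 2 therefore shows that, under these hypotheses, $\hat p(t)$ is consistent for every $t$.

## 8 Discussion

The argument is shorter than earlier ones for three reasons. The vector $X$ merges the separate moment identities for each kind of rule. One matrix identity, Eq. 3 below, replaces the entrywise analysis of $(\hat\Sigma^a)^{-1}$. Above all, theorem 1 is applied to the estimate as well as to the truth, so that the effect of the errors can be read off from Eq. 1.

One might hope to extend the printed theorem to $m\ge2$ by leaving the off-diagonal zeros of $(\Sigma^a)^{-1}$ out of $\Lambda$. The resulting statement is false, even with the three repairs (section 9.5). Large observable entries can cancel to give an arbitrarily small tree probability, which is why a coefficient such as $\Lambda_*$ is needed.

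## 9 Proofs

### 9.1 Proof of Theorem 1

On input $\Xi$, multiplying out Eq. 2 gives Eq. 1. On input $C=G\cdot\Xi$, we have $f_C(t)=f_\Xi(t)(G^a)^{-1}$ for every tree with top symbol $a$. This follows by induction, since the inverses supplied by the children cancel $F^r$. As $G^0=1$, the first algorithm returns $p_\Xi(t)$, and $p_C=p_\Xi$.

Let $o[t]$ be the outside tree $o$ with the inside tree $t$ in its hole. Eq. 2 is linear in each child, so $p_C(o[t])=f_C(t)g(o)$ for a column vector $g(o)$. If the hole is the root, then $g(o)=C^{0\to a}$. If it is a right child with sibling $t'$, and its parent has outside tree $o'$, then

$$g(o)=(f_C(t')\otimes\mathrm{Id})\,C^{b\to ca}g(o').$$

The case of a left child is symmetric.

Fix a label and span, and consider $\sum_tf_C(t)$ and $\sum_og(o)$ over the compatible inside and outside trees. Grouping terms by the adjacent rule and the split point gives the recursions for $\alpha$ and $\beta$. Hence $\alpha\beta=\sum_{o,t}p_C(o[t])=\mu_\Xi$. ∎

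### 9.2 Proof of Theorem 2

Given the rule and the child states, the subtrees are independent, and a child $b$ in state $h$ has mean projected feature $G^be_h$. So assumption 1 gives

$$\mathbf E_a[\phi\mid H,O]=I^ae_H,\qquad \mathbf E_a[X\mid H,O]=F^a\Theta^ae_H .$$

Multiply on the right by $\psi(O)^\top$, take expectations, and project. This gives the three factorizations. If $\Sigma^a$ is invertible, so are its square factors $G^a$ and $W^aV^a$. The latter cancels in $D^a(\Sigma^a)^{-1}$. ∎

### 9.3 Proof of Theorem 3

**Lemma 1.** *Suppose that assumptions 1 and 2 hold, $0<\tau_a\le1$, and $M_a\ge128L/(\tau_a^2\sigma^4)$ for all $a\in\mathcal N_0$. Then with confidence $1-\delta$, each $\hat C^a$ is defined and $\|\hat C^a-C^a\|\le\tau_a$.*

*Proof:* We use McDiarmid's (1989) inequality: if changing one of $M$ independent arguments changes a function $\Delta$ by at most $c$, then $\Pr(\Delta>\mathbf E\Delta+v)\le e^{-2v^2/(Mc^2)}$.

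Let $\Delta$ be the distance from its mean of an average of $M$ i.i.d. vectors in a Euclidean unit ball. Then $\mathbf E\Delta\le(\mathbf E\Delta^2)^{1/2}\le M^{-1/2}$, and $c=2/M$. So, except with probability $e^{-L}$,

$$\Delta\le\frac{1+\sqrt{2L}}{\sqrt M}\le\sqrt{\frac{5L}{M}},$$

where we used $L\ge\log5$.

There are $2k+1$ averages to control, since $\hat\Sigma^0=1$. For each, condition on which examples contribute to it and apply this bound. As $5/128<1/25$, a union bound gives, with confidence $1-\delta$,

$$\|\hat D^a-D^a\|,\ \|\hat\Sigma^a-\Sigma^a\|\ \le\ s_a:=\tau_a\sigma^2/5 .$$

Now drop the index $a$. Assumption 2 gives $\|D\|\le1$ and $\sigma\le1$. Thus $\|C\|\le1/\sigma$, and the least singular value of $\hat\Sigma$ is at least $\sigma-s\ge4\sigma/5$. Since $D=C\Sigma$,

$$\hat C-C=\big[(\hat D-D)-C(\hat\Sigma-\Sigma)\big]\hat\Sigma^{-1}.\tag{3}$$

The norm of this matrix is at most $s(1+1/\sigma)\cdot5/(4\sigma)\le\tau/2$. ∎

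To prove the theorem, note that $\Theta^0=(F^0)^{-1}D^0$ and $\|D^0\|\le1$, so $\Lambda_*\le1$. We may therefore apply the lemma with $\tau_a=\eta\Lambda_*$.

Put $\hat\Theta=G^{-1}\cdot\hat C$. Then $\hat p=p_{\hat\Theta}$ by theorem 1, and by theorem 2,

$$\hat\Theta^a-\Theta^a=(F^a)^{-1}(\hat C^a-C^a)\,G^a.\tag{4}$$

The definition of $\Lambda_*$ now gives

$$|\hat\Theta^a_{ih}-\Theta^a_{ih}|\le\eta\Lambda_*\,\|e_i^\top(F^a)^{-1}\|\,\|G^ae_h\|\le\eta\,\Theta^a_{ih}.$$

In Eq. 1, each product is non-negative and has $N+1$ factors. Replacing $\Theta$ by $\hat\Theta$ multiplies it by a number between $(1-\eta)^{N+1}$ and $(1+\eta)^{N+1}$. Summing over hidden states gives the bound for $\hat p$. Summing also over s-trees gives the bound for $\hat\mu$. ∎

This completes the proof of the main theorem. The remaining two subsections concern extensions and counterexamples.

### 9.4 Proof of Theorem 4

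*Part 1.* It suffices to prove lemma 1 with $\hat C$ replaced by some change of basis $\tilde C$ of $\hat C$, because this leaves $\hat p$ unchanged.

Apply the concentration step of the lemma to the unprojected moments, that is, with identity matrices in place of $U^a$ and $V^a$. Let $D',\Sigma',G',C'$ be the population quantities for the projections $\hat U,\hat V$, treated as fixed matrices. Projection does not increase norms, so

$$\|\hat\Omega-\Omega\|,\ \|\hat D-D'\|,\ \|\hat\Sigma-\Sigma'\|\le s\le\sigma/5 .$$

By Weyl's inequality, a perturbation of norm $s$ moves each singular value by at most $s$. Hence $\sigma_m(\hat\Sigma)=\sigma_m(\hat\Omega)\ge4\sigma/5$ and $\sigma_m(\Sigma')\ge3\sigma/5$. Eq. 3 then gives

$$\|\hat C-C'\|\le s\Big(1+\frac5{3\sigma}\Big)\frac5{4\sigma}\le\frac{2\tau}3 .$$

Put $P^a=(\hat U^a)^\top U^a$, so that $\|P^a\|\le1$. The matrices $I^a$ and $U^a$ have the same range, so $G'=PG$. Theorem 2 then gives $C'=P\cdot C$.

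We bound $P^{-1}$ by a standard perturbation argument. Since $\Omega$ has rank $m$,

$$\|(\mathrm{Id}-\hat U\hat U^\top)\Omega\|\le\sigma_{m+1}(\hat\Omega)+s\le2s .$$

As $U=\Omega V\Sigma^{-1}$, it follows that $\|(\mathrm{Id}-\hat U\hat U^\top)U\|\le2/5$. By Pythagoras, $\|P^{-1}\|^2\le25/21$.

A rule has at most two children. Therefore $\tilde C=P^{-1}\cdot\hat C$ satisfies $\|\tilde C^a-C^a\|\le\frac{25}{21}\cdot\frac23\tau_a\le\tau_a$.

*Part 2.* The columns of $G^a$ have norm at most $1$, and $G^a$ has the singular values of $I^a$. In particular, $\xi\le1$ and $\kappa_a\ge1$. Apply lemma 1 with $\tau_a=\eta/\kappa_a$ and define $\hat\Theta$ as before, using $\tilde C$ if the projections are estimated.

For $a\in\mathcal P$, the matrix $\Theta^a$ has $n$ rows and $F^a=\mathrm{Id}$. Otherwise it has at most $k^2m^2$ rows and $\|(F^a)^{-1}\|\le\xi^{-2}$. By Eq. 4 and Cauchy–Schwarz, each column of $\hat\Theta^a-\Theta^a$ has $\ell_1$ norm at most $\eta$. So the entrywise sum $\Theta^+=\Theta+|\hat\Theta-\Theta|$ has column sums at most $1+\eta$.

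Consider all leftmost derivations from $0$, with hidden states, stopped on completion or after $N+1$ steps, whichever comes first. Let $w$, $\hat w$ and $w^+$ be the products of the weights along such a derivation under $\Theta$, $\hat\Theta$ and $\Theta^+$. Expanding the products shows that $|\hat w-w|\le w^+-w$.

Each step leaves finished derivations alone and multiplies the mass of an unfinished one by a column sum. Hence $\sum w=1$ and $\sum w^+\le(1+\eta)^{N+1}$. The finished derivations are exactly the trees of size at most $N$ with their states, so

$$\sum_{|t|\le N}|\hat p(t)-p(t)|\le\sum(w^+-w)\le(1+\eta)^{N+1}-1 .\qquad∎$$

### 9.5 Counterexamples to the Printed Statement

Below, $S$ and $S'$ belong to $\mathcal I$, and $Q$ belongs to $\mathcal P$. The first three examples have $m=1$ and start from $\phi=\psi=1$.

*One uniform node per tree.* Let the root be $S$. Give $S\to QQ$ and $S\to S'Q$ probability $1/2$ each, and give $S'\to QQ$ and $Q\to x$ probability $1$. The two possible trees have sizes $3$ and $5$. Choosing one uniform node per tree gives

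$$C^{S\to QQ}=\frac{1/6}{1/6+1/10}=\frac58 .$$

So the estimate for the smaller tree converges to $5/8$ instead of $1/2$. The discrepancy persists if every missing rule is given a small positive probability, which makes $\Lambda>0$.

*No bound on root examples.* Let $S$ rewrite to each of $SS$, $SQ$, $QS$ with probability $1/4-u$, and otherwise to $QQ$. Use a single word, and pool nodes as in section 6.1. As $u\downarrow0$, both $\Lambda$ and $\sigma$ stay bounded below, and both labels have frequency near $1/2$. But the expected tree size diverges, so $\Pr(B=1)\to0$. A sample that meets the bound for $S$ and $Q$ then typically has no root example, and $\hat p$ is undefined.

*Bounds on expectations only.* Fix $u$ in the preceding grammar. For each label $a$, replace $\psi$ by $[[O\in\mathcal E]]/\Pr(O\in\mathcal E\mid A=a)$, where $\mathcal E$ is a very rare set of outside trees. Since $O$ and $T$ are independent given $A$, no population moment changes. Yet at any fixed sample size, $\hat\Sigma^a=0$ with probability near $1$ once $\mathcal E$ is rare enough.

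*Ignoring the zeros of $(\Sigma^a)^{-1}$.* Let $\Lambda'$ be $\Lambda$ with the off-diagonal entries of $(\Sigma^a)^{-1}$ left out. We show that corollary 1 fails for $m=2$ with $\Lambda'$ in place of $\Lambda$. Use the following grammar, and pool nodes as in section 6.1:

- The root is $S$ in state $1$. Left children have state $1$, and right children have state $2$.
- In state $1$, $S$ chooses uniformly among $SS,SQ,QS,QQ$. In state $2$, it chooses $QQ$.
- In state $1$, $Q$ emits $y$ with probability $u$ and otherwise emits $x$. In state $2$, it emits $y$.

The expected size is finite. The tree $t$ of size $3$ with yield $yy$ has $p(t)=u/4$. Start with the features

$$\phi=(1,\,[[\text{top rule is }S\to QQ\text{ or }Q\to y]])^\top,\qquad\psi=(1,\,[[\text{hole is a right child}]])^\top .$$

At $u=0$, the matrices $I^a$ and $W^a$ are invertible. We can therefore apply fixed invertible linear maps to the features, one pair for each label, so that $\|\phi\|,\|\psi\|\le1$ and, at $u=0$,

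$$I^a\propto\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\Omega^a\propto\begin{pmatrix}2&0\\0&1\end{pmatrix}.$$

Then $G^a=I^a$ up to the signs of its rows. At $u=0$, we have $\Theta^{0\to S}=e_1$. Every other $\Theta^r$ is $q$ or $(e_1\otimes e_2)q$, for a row vector $q$ with $q_1\ne\pm q_2$. So $C=G\cdot\Theta$ has no zero entry, and neither does $D^a=C^a\Sigma^a$.

The singular values of $\Omega^a$ are distinct, so by continuity $\Lambda'$ and $\sigma$ stay bounded below for small $u$. Take $N=3$ and $\epsilon=\delta=1/2$. The law of the counts does not depend on $u$. Hence one fixed sample size meets the bound with probability greater than $1/2$ for all small $u$.

The projections are square, so they cancel from $\hat p(t)$, and the features take finitely many values. Thus $\hat p(t)$, when defined, lies in a finite set that does not depend on $u$. For small enough $u>0$, no element of this set has absolute value in $[u/8,3u/8]$. The conclusion then fails on every sample.
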